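\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\m}{\mathbb}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\col}{col}

\title{No number of extra bits gives compression to the VC-dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we show that VC-dimension many examples are not always enough for sample compression, however many extra bits are allowed. For every sufficiently large $d$, we construct a concept class of VC-dimension $d$ for which every compression scheme with finitely many reconstruction functions must keep more than $(1+10^{-5})d$ examples. The scheme is not required to be proper, stable, or definable. This refutes the size $d$ conjecture of \citet{floyd1995} in its most permissive form, the one whose analogue for Littlestone dimension was proved by \citet{cfr}.
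\end{abstract}

\section{Introduction}

In sample compression, one is given a finite sample labeled by a concept from a known class, and must select a few of its examples from which the labels of all the others can be recovered. The notion is due to \citet{lw1986}, who showed that a bound on the number of selected examples implies learnability. The versions of the model differ in what may be sent along with the selected points: nothing, their labels, their order, or a bounded number of extra bits. The last version, \emph{extended} compression, contains all of the others.

\citet{floyd1995} conjectured that $d$ examples suffice for every class of VC-dimension $d$; see also \citet{warmuth2003}. They proved this for maximum classes, and \citet{mw2016} proved it for extremal classes. Extended schemes of the expected size are known in further cases. \citet{jl2010} show that a family definable in an o-minimal structure compresses to as many points as the family has parameters. \citet{cfr} show that a class of Littlestone dimension $d$ has an extended $d$-compression with $d+1$ reconstruction functions. They state the conjecture of Floyd and Warmuth in the same language: does every class of VC-dimension $d$ have an extended $d$-compression?

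There are two reasons to be interested in this form of the question:
\begin{itemize}
\item It is implied by each of the other size $d$ conjectures. It asks how many examples are needed as sources of information, with all questions of bookkeeping set aside.
\item It is the form which arises in model theory, where a uniform definition of types over finite sets with $d$ parameters gives an extended $d$-compression.
\end{itemize}

We show that the answer is no. For every sufficiently large $d$ there is a class of VC-dimension $d$ which has no extended compression to $(1+10^{-5})d$ examples. In fact, a scheme which keeps that few examples needs a number of extra bits which is \emph{linear in the size of the sample}. We do not settle whether $O(d)$ examples always suffice. The precise statements are in Section \ref{schemes}, where we also compare them with the known bounds.

Here is the idea of the construction. A sample is divided into $3k$ \emph{slots}, which are grouped into $k$ \emph{parts} of three slots each. The labels in each slot are given by a threshold. Each part holds a secret which can be read from its three slots together, but not from any two of them. The parts are the vertices of a tournament, and the thresholds of a part are sums of the secrets of the parts which point to it. A scheme which omits four slots omits two slots from different parts, and then it cannot recover the threshold in one of them. So $3k-3$ examples must be kept. On the other hand, suppose that we try to shatter $3k-3$ points from different slots. Labeling most of them positively fixes most of the secrets, and with them the thresholds of some complete part. The three points of that part then miss a pattern.

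The way in which a part holds its secret is described in Section \ref{views}; it is adapted from a device of \citet{hs2026proper}. The main difficulty is that a shattered set need not come from a single sample. In Section \ref{groups} we use the finite acyclic groups of \citet{otto2012} to arrange that points from different samples interact very little, and we define the class. In Section \ref{vc} we bound its VC-dimension. In Section \ref{lower} we prove the lower bound on compression by choosing the target at random.

\section{Compression schemes with extra bits} \label{schemes}

In this section we state our results, using the notion of compression from \citet{jl2010} and \citet{cfr}. Let $\mc C$ be a concept class on a set $X$, regarded as a set of functions $X \to \{0,1\}$. A \emph{sample} is the restriction of a concept to a finite subset of $X$. We write $X^{\leq D}$ for the set of tuples from $X$ of length at most $D$.

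\begin{defn}
An \emph{(extended) $D$-compression} for a set $\mc S$ of samples consists of a map $\kappa : \mc S \to X^{\leq D}$ and a finite set $\mc R$ of \emph{reconstruction functions} $\rho : X^{\leq D} \to \{0,1\}^X$ such that for every $f \in \mc S$,
\begin{enumerate}
\item the entries of $\kappa(f)$ lie in $\dom(f)$, and
\item $\rho(\kappa(f))$ extends $f$ for some $\rho \in \mc R$.
\end{enumerate}
A $D$-compression for $\mc C$ is a $D$-compression for the set of all its samples.
\end{defn}

A scheme which keeps $D$ labeled examples and $b$ extra bits gives a $D$-compression with at most $2^{D+b}$ reconstruction functions. So lower bounds in this model apply to labeled schemes as well.

Every class of VC-dimension $d$ has a $2^{O(d)}$-compression \citep{my2016}. This was recently improved to $O(d^2 \log^2 d)$ by \citet{cai2026}, and then to $O(d^2)$; see \citet{hl2026} and the account in \citet{hs2026proper}. In the other direction, \citet{pt2020} give a class of VC-dimension two with no unlabeled scheme of size two, refuting a conjecture of \citet{kw2007}. Their class is finite, and no finite class can serve our purpose, since a finite class has a $0$-compression. \citet{hs2026rtd,hs2026proper} prove lower bounds which do allow extra bits: a quadratic one for stable schemes, and an exponential one for proper schemes. These bounds concern only schemes with the stated restriction, while the next theorem applies to all schemes.

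\begin{thm} \label{main}
Let $d_0 = 95996$. For every $\ell \geq 1$ there is a countable class $\mc C$ of VC-dimension at most $\ell d_0$ which has no $D$-compression for any $D < \ell(d_0+1)$.

More precisely, for every $h \geq 1$ there is a finite set $\mc S_h$ of samples of $\mc C$, each of size $m = \ell(d_0+4)h$, such that any $D$-compression for $\mc S_h$ with $D < \ell(d_0+1)$ satisfies
\begin{equation} \label{bits}
|\mc R| \geq \frac{2^{h-1}}{(m+1)^D}.
\end{equation}
\end{thm}

For fixed $\ell$, the inequality \eqref{bits} says that the number of extra bits, $\log_2 |\mc R|$, is $\Omega(m)$.\footnote{We have made no attempt to optimize the constant $d_0$.}

\begin{cor} \label{maincor}
Let $d$ be sufficiently large and let $D = \lfloor (1+10^{-5})d \rfloor$. There is a class of VC-dimension $d$ with no $D$-compression. For every $b$, there is a finite class of VC-dimension $d$ which has no scheme keeping $D$ labeled examples and $b$ extra bits.
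\end{cor}
\begin{proof}
Take $\ell = \lfloor d/d_0 \rfloor$. Since $d_0 < 10^5$, for large $d$ we have
$$\ell(d_0+1) \geq (d-d_0)(1+1/d_0) > D.$$
For the first statement use the class of Theorem \ref{main}. For the second, restrict that class to the points which occur in $\mc S_h$, where $h$ is large enough that the right side of \eqref{bits} exceeds $2^{D+b}$. In either case, make the VC-dimension exactly $d$ by adding $d$ new points and adding each set of new points as a concept.
\end{proof}

It follows that if a formula $\varphi(x;y)$ defines the first class of Corollary \ref{maincor} in some structure, then its traces on finite sets cannot be defined by finitely many formulas with $D$ parameters from the finite set. This remains true in every expansion of the structure.

Throughout the rest of the paper we fix
$$k = 32000, \qquad J = [k] \times \{1,2,3\},$$
so that $|J| = 3k = d_0+4$. The elements of $[k]$ are the \emph{parts}, the elements of $J$ are the \emph{slots}, and the slot $(p,\tau)$ belongs to the part $p$. Until the final proof we also fix $h \geq 1$, and we let
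$$Q = 2^h, \qquad A = (\m Z / Q \m Z)^J, \qquad L = |A| Q^2 .$$
The elements of $A$ are called \emph{colors}.

\section{Names and views} \label{views}

In this section we describe a single part. The names and colors below are those of \citet[Section 2.1]{hs2026proper}, who use them to compare two names by means of three tests, no \emph{one} of which reveals the color. We distribute the same data differently, so that no \emph{two} of the three pieces reveal the color.

\begin{defn}
A \emph{triple} is an element $\sigma = (u,v,r)$ of $\Sigma = A^L \times A^L \times [L]$. Its three \emph{views} are
$$\sigma^1 = u, \qquad \sigma^2 = v, \qquad \sigma^3 = (r,\, u_{>r},\, v_{<r}).$$
A \emph{name} is a tuple $\theta = (i,x,y)$ with $i \in [L]$, where $x = (x_i, \ldots, x_L)$ and $y = (y_1, \ldots, y_i)$ are sequences of colors. Its color is $\col(\theta) = x_i + y_i$. The name of the triple $\sigma$ is
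$$\nu(\sigma) = (r,\, u_{\geq r},\, v_{\leq r}).$$
\end{defn}

Subsequences keep their original indices, and two sequences \emph{agree} if they are equal at every index where both are defined.

\begin{defn}
Each view of $\sigma = (u,v,r)$ gives one of three \emph{responses} to a name $\theta = (i,x,y)$.
\begin{itemize}
\item The view $\sigma^1$ \emph{accepts} $\theta$ if $x$ agrees with $u$, and \emph{rejects} it otherwise.
\item The view $\sigma^2$ \emph{accepts} $\theta$ if $y$ agrees with $v$, and \emph{rejects} it otherwise.
\item If $x$ agrees with $u_{>r}$ and $y$ agrees with $v_{<r}$, then $\sigma^3$ \emph{accepts} $\theta$ when $i = r$ and \emph{rejects} it when $i \neq r$. Otherwise $\sigma^3$ \emph{ignores} $\theta$.
\end{itemize}
\end{defn}

Note that a response depends only on the view and the name.

\begin{lem} \label{responses}
Let $\sigma$ be a triple and $\theta$ a name.
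\begin{enumerate}
\item If $\theta = \nu(\sigma)$, then all three views of $\sigma$ accept $\theta$.
\item If no view of $\sigma$ rejects $\theta$, then $\theta = \nu(\sigma)$.
\item At most two views of $\sigma$ reject $\theta$.
\end{enumerate}
\end{lem}
\begin{proof}
The first statement is immediate. For the second, $x$ agrees with $u$ and $y$ agrees with $v$, so $\sigma^3$ does not ignore $\theta$. Since it does not reject $\theta$ either, $i = r$, and $\theta = \nu(\sigma)$. For the third, suppose that $\sigma^3$ rejects $\theta$. If $i < r$, then every index of $y$ is less than $r$, so $y$ agrees with $v$ and $\sigma^2$ accepts. If $i > r$, then in the same way $\sigma^1$ accepts.
\end{proof}

The next lemma gives a bound which does not depend on $h$.

\begin{lem} \label{fewresponses}
Fix a list of at most $n$ views, possibly of different triples. As $\theta$ ranges over all names, the list of their responses to $\theta$ takes at most $(n+1)^7$ values.
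\end{lem}
\begin{proof}
The response of a view to $(i,x,y)$ is determined by three facts: whether $y$ agrees with the initial segment of $v$ shown by the view, whether $x$ agrees with the final segment of $u$ shown by the view, and whether $i$ equals the index shown by the view.

Consider the at most $n$ initial segments. Such a segment agrees with $y$ exactly when it is a prefix of $y$ or has $y$ as a prefix. The segments of the first kind are determined by the longest of them, which gives at most $n+1$ possibilities. Those of the second kind are consecutive in the lexicographic order, which gives at most $(n+1)^2$ possibilities. The same count applies to the final segments, read backwards. Finally, there are at most $n+1$ possibilities for the set of views which show the index $i$.
\end{proof}

For $\tau \in \{1,2,3\}$ and $j \in J$, call two triples \emph{$(\tau,j)$-equivalent} if their two views other than the $\tau$th are the same, and the colors of their names are the same outside of coordinate $j$.

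\begin{lem} \label{hiding}
Let $\sigma$ be a uniformly random triple. Any function of the $(\tau,j)$-equivalence class of $\sigma$ equals $\col(\nu(\sigma))_j$ with probability at most $2/Q$.
\end{lem}
\begin{proof}
If $\tau = 1$, then adding a constant to the $j$th coordinate of $u_r$ permutes each equivalence class. So $\col(\nu(\sigma))_j$ is uniform on each class, and the probability is $1/Q$. If $\tau = 2$, use $v_r$ instead.

Let $\tau = 3$. The class of $\sigma$ is determined by $u$, $v$, and the coordinates of $u_r+v_r$ other than $j$. So the function is correct only if $u_r+v_r$ lies in a certain set of at most $|A|/Q$ colors, which depends only on $(u,v)$. Let $F_c$ be the fraction of the indices $i \in [L]$ with $u_i+v_i = c$. Since $r$ is uniform and independent of $(u,v)$, the probability is at most
$$\frac{1}{Q} + \sum_{c \in A} \m E \left| F_c - \frac{1}{|A|} \right| .$$
The colors $u_i+v_i$ are independent and uniform, so $F_c$ has mean $1/|A|$ and variance at most $1/(|A|L)$. The sum is therefore at most $\sqrt{|A|/L} = 1/Q$.
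\end{proof}

\section{Acyclic groups and the concept class} \label{groups}

Lemma \ref{responses} concerns three views of the same triple. A set of points could instead use two different first views and one second view in every part, and the lemma says nothing about such a set. In this section we attach a coset in a finite group to each point and to each concept. The effect will be that if two points do not fit together, then the concepts containing both are determined up to a change in four parts.

Let $E$ be a finite set. An \emph{$E$-group} is a group $G$ which has $E$ as a set of nontrivial involutive generators. For $\alpha \subseteq E$, let $G[\alpha]$ be the subgroup generated by $\alpha$. By a \emph{coset} we always mean a set of the form $gG[\alpha]$.

\begin{defn}[\citealp{otto2020}, Definitions 3.1 and 3.2]
A \emph{coset cycle} of length $n \geq 2$ is a sequence $(g_i, \alpha_i)_{i \in \m Z / n \m Z}$ such that for all $i$,
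$$g_{i+1} \in g_i G[\alpha_i] \quad \text{and} \quad g_i G[\alpha_{i-1} \cap \alpha_i] \, \cap \, g_{i+1} G[\alpha_i \cap \alpha_{i+1}] = \emptyset .$$
An $E$-group is \emph{$N$-acyclic} if it has no coset cycle of length at most $N$.
\end{defn}

\begin{fact}[\citealp{otto2012}; see \citealp{otto2020}, Section 5] \label{otto}
For every finite $E$-group $H$ and every $N \geq 2$, there are a finite $N$-acyclic $E$-group $G$ and a homomorphism $G \to H$ which is the identity on $E$.
\end{fact}

We use only the case $N = 4$, through the following consequences. They say that cosets intersect in the way that subtrees of a tree do.

\begin{lem} \label{cosets}
Let $G$ be a finite $4$-acyclic $E$-group.
\begin{enumerate}
\item $G[\alpha] \cap G[\beta] = G[\alpha \cap \beta]$ for all $\alpha, \beta \subseteq E$.
\item Any family of pairwise intersecting cosets has a common element.
\item If $B$ and $B'$ are disjoint cosets, then some element of $G$ lies in every coset which meets both $B$ and $B'$.
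\end{enumerate}
\end{lem}
\begin{proof}
If $g$ were in $G[\alpha] \cap G[\beta]$ but not in $G[\alpha \cap \beta]$, then $(1,\alpha), (g,\beta)$ would be a coset cycle of length two. This proves (1). In particular, a nonempty intersection of cosets is a coset.

Now let $n \in \{3,4\}$, and for $i \in \m Z / n \m Z$ let $K_i$ be a coset of $G[\alpha_i]$ which meets $K_{i-1}$. Pick $g_i \in K_{i-1} \cap K_i$. Then $g_{i+1} \in g_i G[\alpha_i]$, and $g_i G[\alpha_{i-1} \cap \alpha_i] = K_{i-1} \cap K_i$ by (1). Since $(g_i,\alpha_i)$ is not a coset cycle,
\begin{equation} \label{ear}
K_{i-1} \cap K_i \cap K_{i+1} \neq \emptyset \quad \text{for some } i.
\end{equation}
The case $n = 3$ gives (2) for three cosets. For a larger family, replace two of the cosets by their intersection, which meets each of the others by the case of three cosets, and use induction.

For (3), let $\Gamma$ and $\Gamma'$ be cosets which meet both $B$ and $B'$, and apply \eqref{ear} to $B, \Gamma, B', \Gamma'$. The three cosets with a common element cannot include both $B$ and $B'$, so $\Gamma$ meets $\Gamma'$. Now apply (2).
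\end{proof}

\subsection{The concept class}

In this subsection we define a finite class $\mc C_h$. We first fix a tournament on the parts, using the random construction of \citet{erdos1963}. Write $p \to q$ for its edges, and say that $q$ \emph{beats} $P \subseteq [k]$ if $q \notin P$ and $q \to p$ for all $p \in P$.

\begin{lem} \label{tournament}
There is a tournament on $[k]$ in which every set of at most four parts is beaten by at least $1000$ parts.
\end{lem}
\begin{proof}
It is enough to treat sets of exactly four parts. In a random tournament, the number of parts which beat a given such set is binomial with $k-4$ trials and mean $(k-4)/16 > 1999$. By Hoeffding's inequality, it is less than $1000$ with probability at most $\exp(-2 \cdot 999^2/k) < e^{-62}$. There are fewer than $k^4 < e^{42}$ sets.
\end{proof}

A \emph{state} is an element $z = (z_1, \ldots, z_k)$ of $\Lambda = \Sigma^k$. Its view in the slot $j = (p,\tau)$ is $z^j = (z_p)^\tau$. A \emph{name vector} is a tuple $\bar\theta = (\theta_1, \ldots, \theta_k)$ of names, and we let $\nu(z) = (\nu(z_1), \ldots, \nu(z_k))$.

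\begin{defn}
Let $\bar\theta$ be a name vector and let $j$ be a slot of the part $q$. The \emph{threshold} of $\bar\theta$ in $j$ is
$$\pi_j(\bar\theta) = \sum_{p \, : \, p \to q} \col(\theta_p)_j \ \in \m Z / Q \m Z,$$
which we identify with an integer in $\{0, \ldots, Q-1\}$. For a view $w$ in the slot $j$, we let
$$\Omega(j,w) = \{ z \in \Lambda \mid z^j = w \}.$$
We also let
$$N(\bar\theta) = \{ z \in \Lambda \mid \nu(z_p) \neq \theta_p \text{ for at most four parts } p \}.$$
\end{defn}

Let $E$ be the set of two-element subsets of $\Lambda$, and let $G$ be the $4$-acyclic $E$-group given by Fact \ref{otto} for $H = (\m Z / 2 \m Z)^E$. For $\Omega \subseteq \Lambda$, let $G_\Omega$ be the subgroup generated by the pairs contained in $\Omega$. By Lemma \ref{cosets}(1),
\begin{equation} \label{meet}
G_\Omega \cap G_{\Omega'} = G_{\Omega \cap \Omega'} .
\end{equation}
Fix a state $z^\circ$. For $g = e_1 \cdots e_n \in G$ with each $e_i \in E$, let
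$$s(g) = \{z^\circ\} \, \triangle \, e_1 \, \triangle \cdots \triangle \, e_n \subseteq \Lambda .$$
This depends only on the image of $g$ in $H$, so it is well defined. The set $s(g)$ has odd size, so \emph{it is never empty}. Multiplying $g$ on the right by an element of $G_\Omega$ changes $s(g)$ only inside $\Omega$.

\begin{defn}
An \emph{$\Omega$-cell} is a coset $gG_\Omega$ with $s(g) \subseteq \Omega$.
\end{defn}

By the previous remark, every element $g$ of an $\Omega$-cell satisfies $s(g) \subseteq \Omega$.

\begin{defn} \label{class}
The domain $X_h$ consists of the tuples $(j,w,B,t)$ in which $j$ is a slot, $w$ is a view in that slot, $B$ is an $\Omega(j,w)$-cell, and $1 \leq t \leq Q-1$. The class $\mc C_h$ has a concept $c_{\bar\theta,\Gamma}$ for each name vector $\bar\theta$ and each $N(\bar\theta)$-cell $\Gamma$. If $j$ belongs to the part $p$, then
$$
c_{\bar\theta,\Gamma}(j,w,B,t) =
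\begin{cases}
0 & \text{if } \Gamma \cap B = \emptyset \text{ or } w \text{ rejects } \theta_p, \\
1 & \text{if } \Gamma \cap B \neq \emptyset \text{ and } w \text{ ignores } \theta_p, \\
\mathbf 1 [\pi_j(\bar\theta) \geq t] & \text{if } \Gamma \cap B \neq \emptyset \text{ and } w \text{ accepts } \theta_p.
\end{cases}
$$
\end{defn}

\section{Shattered sets and the VC-dimension} \label{vc}

In this section we show that $\mc C_h$ has VC-dimension at most $d_0 = 3k-4$. Throughout, $T$ is a subset of $X_h$ of size $n = 3k-3$. There are two cases, according to whether the cells of the points of $T$ intersect.

\begin{lem} \label{together}
If the cells of the points of $T$ pairwise intersect, then $T$ is not shattered.
\end{lem}
\begin{proof}
By Lemma \ref{cosets}(2) the cells have a common element $g$. Pick a state $z \in s(g)$. If $(j,w,B,t) \in T$, then $s(g) \subseteq \Omega(j,w)$, and so $w = z^j$ and $B = gG_{\Omega(j,w)}$. Thus two points of $T$ in the same slot differ only in $t$. Such a pair is not shattered, as a concept which contains the point with the larger $t$ also contains the other. So we may assume that the points of $T$ lie in distinct slots.

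Exactly three slots are then unused. Let $P_0$ be the set of parts with an unused slot, let $q$ be a part which beats $P_0$, and let $P = P_0 \cup \{q\}$, so that $|P| \leq 4$. Let $T_q$ consist of the three points of $T$ in the part $q$, and let $F$ consist of the points of $T$ in the parts outside $P$. We will show that the concepts which are $1$ on all of $F$ do not shatter $T_q$. Let $c = c_{\bar\theta,\Gamma}$ be such a concept.

For $p \notin P$, all three views of $z_p$ occur in $F$, and none of them rejects $\theta_p$. By Lemma \ref{responses}(2),
\begin{equation} \label{locked}
\theta_p = \nu(z_p) \quad \text{for all } p \notin P.
\end{equation}
Every part $p$ with $p \to q$ lies outside $P$. Hence $\pi_j(\bar\theta) = \pi_j(\nu(z))$ for the three slots $j$ of $q$.

Next we show that $g \in \Gamma$. The three views of a triple determine it, so by \eqref{meet} the intersection of the cells of the points of $F$ is $gG_\Omega$, where
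$$\Omega = \{ z' \in \Lambda \mid z'_p = z_p \text{ for all } p \notin P \}.$$
The coset $\Gamma$ meets each of these cells, so by Lemma \ref{cosets}(2) it contains an element $g'$ of $gG_\Omega$. By \eqref{locked} and $|P| \leq 4$, we have $\Omega \subseteq N(\bar\theta)$. Therefore
$$g \in g' G_\Omega \subseteq g' G_{N(\bar\theta)} = \Gamma .$$
In particular $\Gamma$ meets the cells of the points of $T_q$.

Let $\beta : T_q \to \{0,1\}$ be given by $\beta(j,w,B,t) = \mathbf 1[\pi_j(\nu(z)) \geq t]$. This labeling does not depend on $c$. We have shown that $c$ labels a point of $T_q$ by $0$, by $1$, or as $\beta$ does, according as its view rejects, ignores, or accepts $\theta_q$.

Suppose first that $\beta$ is identically $1$. If $c$ were identically $0$ on $T_q$, then all three views of $z_q$ would reject $\theta_q$, contrary to Lemma \ref{responses}(3). Now suppose that $\beta$ is not identically $1$. If $c$ were identically $1$ on $T_q$, then no view of $z_q$ would reject $\theta_q$. By Lemma \ref{responses}(2) and (1) all three would accept it, so $c$ would equal $\beta$ on $T_q$, a contradiction. In both cases a labeling of $T_q$ is missed.
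\end{proof}

In the remaining case the points of $T$ may be spread over the slots in any way, and we count labelings instead of exhibiting one which is missed.

\begin{lem} \label{apart}
If two points of $T$ have disjoint cells, then $T$ is not shattered.
\end{lem}
\begin{proof}
Call $c_{\bar\theta,\Gamma}$ \emph{relevant} if it is $1$ on both of these points. It suffices to show that the relevant concepts give fewer than $2^{n-2}$ labelings of $T$.

By Lemma \ref{cosets}(3) there is an element $g^*$ which lies in $\Gamma$ for every relevant $c_{\bar\theta,\Gamma}$. Then $\Gamma = g^* G_{N(\bar\theta)}$, so a relevant concept is determined by $\bar\theta$. Pick $z^* \in s(g^*)$. Since $\Gamma$ is an $N(\bar\theta)$-cell, $z^* \in N(\bar\theta)$. Hence there is a set $P$ of four parts such that $\theta_p = \nu(z^*_p)$ for all $p \notin P$. There are at most $k^4 \leq (n+1)^4$ choices of $P$. We fix one and let $(\theta_p)_{p \in P}$ vary.

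The label of a point $(j,w,B,t) \in T$ is determined by the response of $w$, by whether $\Gamma$ meets $B$, and by whether $\pi_j(\bar\theta) \geq t$. We count the possibilities for each of these three kinds of data over all of $T$.

\emph{Responses.} The responses in the parts outside $P$ are fixed. By Lemma \ref{fewresponses}, applied to each part in $P$, there are at most $(n+1)^{28}$ possibilities.

\emph{Cells.} Let $B$ be the cell of a point of $T$, and consider the family of all $\Omega \subseteq \Lambda$ such that $g^* G_\Omega$ meets $B$. It contains $\Lambda$ and is closed under supersets. It is also closed under intersections: if it contains $\Omega$ and $\Omega'$, then $g^*G_\Omega$, $g^*G_{\Omega'}$ and $B$ pairwise intersect, and Lemma \ref{cosets}(2) and \eqref{meet} apply. So the family has a least member $V_B$, and
$$\Gamma \cap B \neq \emptyset \iff V_B \subseteq N(\bar\theta).$$
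Identify the names with distinct rational numbers. Let $z$ be a state, and let $a$ be the number of parts $p \notin P$ with $\nu(z_p) \neq \nu(z^*_p)$. Then $z \in N(\bar\theta)$ if and only if
$$\prod_{p \in I} \big( \theta_p - \nu(z_p) \big) = 0 \quad \text{for all } I \subseteq P \text{ with } |I| \geq 5-a,$$
where the empty product is $1$. So each point of $T$ has an associated set of multilinear polynomials in the four variables $(\theta_p)_{p \in P}$, and $\Gamma$ meets its cell exactly when all of them vanish.

These polynomials lie in a vector space of dimension $16$. Given $\bar\theta$, let $T'$ be the set of points of $T$ whose cells meet $\Gamma$, and let $W$ be the span of their polynomials. All members of $W$ vanish at $\bar\theta$, so a point of $T$ lies in $T'$ if and only if its polynomials lie in $W$. The space $W$ is spanned by the polynomials of at most $16$ points. So there are at most $(n+1)^{16}$ possibilities for $T'$.

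\emph{Thresholds.} If $j$ is a slot of a part which beats $P$, then $\pi_j(\bar\theta) = \pi_j(\nu(z^*))$. By Lemma \ref{tournament}, the set $J'$ of the other slots has size at most $3k - 3000 = n - 2997$. If $T$ has $n_j$ points in the slot $j$, then there are at most $n_j+1$ outcomes for their comparisons with $\pi_j(\bar\theta)$. Since $x+1 \leq \frac43 \left(\frac32\right)^x$ for all integers $x \geq 0$, the number of possibilities is at most
$$\prod_{j \in J'} (n_j+1) \leq \left(\frac43\right)^{n-2997} \left(\frac32\right)^{n} = 2^n \left(\frac34\right)^{2997}.$$

Now $n+1 < 2^{17}$ and $\log_2 (4/3) > 0.4$. So the total number of labelings of $T$ by relevant concepts is at most
$$(n+1)^{4+28+16} \cdot 2^n \left(\frac34\right)^{2997} < 2^{816} \cdot 2^{n-1198} < 2^{n-2},$$
as required.
\end{proof}

Together, Lemmas \ref{together} and \ref{apart} give:

\begin{thm} \label{vcbound}
For every $h$, the VC-dimension of $\mc C_h$ is at most $d_0$.
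\end{thm}

\section{Compression with random targets} \label{lower}

In this section we choose a sample of $\mc C_h$ at random and show that no $d_0$ of its points suffice to recover it. As in \citet{hs2026proper}, we first treat a choice of points which is fixed in advance, and then take a union bound over the choices. The union bound succeeds because a threshold with $2^h$ possible values is pinned down by only $h$ examples.

Let $\mc G = \{ g \in G \mid |s(g)| = 1 \}$, and for $g \in \mc G$ let $z(g)$ be the only element of $s(g)$. Right multiplication by the generator $\{z,z'\}$ is a bijection from the elements of $\mc G$ with state $z$ to those with state $z'$. Also $1 \in \mc G$. So if $g$ is uniform on $\mc G$, then $z(g)$ is uniform on $\Lambda$. For $g \in \mc G$ and $j \in J$, write
$$w_j(g) = z(g)^j, \qquad B_j(g) = g G_{\Omega(j,w_j(g))}, \qquad \pi_j(g) = \pi_j(\nu(z(g))).$$
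Note that $B_j(g)$ is an $\Omega(j,w_j(g))$-cell.

For $0 \leq \pi < Q$ and $i \in [h]$, let $t_i(\pi)$ be the $h$-digit binary number consisting of the first $i-1$ digits of $\pi$, followed by a one and then by zeros. Then $\mathbf 1[\pi \geq t_i(\pi)]$ is the $i$th digit of $\pi$. The $h$ distinct numbers $t_i(\pi)$ are the queries made by a binary search for $\pi$.

\begin{defn}
For $g \in \mc G$, let $f_g$ be the function whose domain consists of the $3kh$ points
$$x_{j,i}(g) = \big( j,\, w_j(g),\, B_j(g),\, t_i(\pi_j(g)) \big), \qquad j \in J, \ i \in [h],$$
and which labels $x_{j,i}(g)$ by the $i$th digit of $\pi_j(g)$.
\end{defn}

The function $f_g$ is a sample of $\mc C_h$. Indeed, take $\bar\theta = \nu(z(g))$ and the $N(\bar\theta)$-cell $\Gamma = gG_{N(\bar\theta)}$. Then $\Gamma$ meets every $B_j(g)$ in $g$, and every view accepts by Lemma \ref{responses}(1), so $c_{\bar\theta,\Gamma}$ extends $f_g$.

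The next lemma shows that the cells give away nothing about the hidden thresholds.

\begin{lem} \label{guess}
Let $a$ be a slot of the part $p$ and let $j$ be a slot of the part $q$, where $p \to q$. Let $g$ be uniform on $\mc G$, and let
$$K(g) = \Big( \big( w_{j'}(g), B_{j'}(g) \big)_{j' \neq a}, \ \big( \pi_{j'}(g) \big)_{j' \neq j} \Big).$$
Any function of $K(g)$ equals $\pi_j(g)$ with probability at most $2/Q$.
\end{lem}
\begin{proof}
Write $a = (p,\tau)$. Partition $\Lambda$ by putting two states in the same class when they are equal in all parts other than $p$ and are $(\tau,j)$-equivalent in the part $p$. Let $\Pi$ be a class. The views in the slots other than $a$ and the thresholds in the slots other than $j$ are constant on $\Pi$. The threshold $\pi_j(\nu(z))$ differs from $\col(\nu(z_p))_j$ by a constant on $\Pi$. So if $\mu(\Pi)$ is the largest fraction of $\Pi$ on which this threshold takes a single value, then Lemma \ref{hiding} gives
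\begin{equation} \label{average}
\sum_{\Pi} \frac{|\Pi|}{|\Lambda|} \, \mu(\Pi) \leq \frac{2}{Q}.
\end{equation}

The elements $g \in \mc G$ with $z(g) \in \Pi$ are partitioned by the sets $\mc G \cap Y$, where $Y$ ranges over the $\Pi$-cells. Fix such a cell $Y$. For $j' \neq a$, the class $\Pi$ is contained in $\Omega(j',w)$, where $w$ is its common view in $j'$. Hence $Y$ lies in a single coset of $G_{\Omega(j',w)}$. It follows that $K$ is constant on $\mc G \cap Y$.

For distinct $z,z' \in \Pi$, right multiplication by $\{z,z'\}$ preserves $Y$. So conditional on $g \in Y$, the state $z(g)$ is uniform on $\Pi$, and a function of $K(g)$ is correct with probability at most $\mu(\Pi)$. Since $z(g)$ is uniform on $\Lambda$, the lemma follows from \eqref{average}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mc C_h^\ell$ be the class on $\ell$ disjoint copies of $X_h$ whose concepts restrict to a member of $\mc C_h$ on each copy. The intersection of a shattered set with each copy is shattered, so by Theorem \ref{vcbound} this class has VC-dimension at most $\ell d_0$. Let $\mc C$ be the union of the classes $\mc C_h^\ell$ for $h \geq 1$, placed on disjoint domains, with each concept extended by zero outside its own domain. A shattered set is contained in some concept, and hence in one of the domains. So $\mc C$ is a countable class of VC-dimension at most $\ell d_0$.

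Fix $h$. Let $\mc S_h$ consist of the samples which equal $f_{g_1}, \ldots, f_{g_\ell}$ on the $\ell$ copies of $X_h$, for $g_1, \ldots, g_\ell \in \mc G$. Each has $m = 3k\ell h = \ell(d_0+4)h$ points, which are indexed by $[\ell] \times J \times [h]$. Let $f \in \mc S_h$ be given by independent uniform $g_1, \ldots, g_\ell$, and let $(\kappa, \mc R)$ be a $D$-compression for $\mc S_h$ with $D < \ell(d_0+1)$.

For a tuple $I$ of at most $D$ indices and for $\rho \in \mc R$, let $\mc E(I,\rho)$ be the event that $\rho$, applied to the points of $f$ with indices $I$, gives an extension of $f$. There are at most $(m+1)^D |\mc R|$ of these events, and one of them always occurs. We claim that each has probability at most $2/Q = 2^{1-h}$. This gives \eqref{bits}.

Fix $I$ and $\rho$. Some copy of $X_h$, say the first, receives at most $d_0 = 3k-4$ of the indices in $I$. So at least four slots of the first copy are unused by $I$, and two of these belong to different parts. Call them $a$ and $j$, in such a way that the part of $a$ points to the part of $j$ in the tournament.

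Condition on $g_2, \ldots, g_\ell$ and write $g = g_1$. The points $x_{j',i}(g)$ with $j' \neq a,j$ are determined by the data $K(g)$ of Lemma \ref{guess}. Hence so is the function $c$ produced by $\rho$. Since $K(g)$ also includes $w_j(g)$ and $B_j(g)$, it determines the function
$$t \mapsto c\big(j, w_j(g), B_j(g), t\big)$$
on the first copy. Run a binary search, answering each query $t$ by this function. The result is a function of $K(g)$. If $c$ extends $f$, then the search makes the queries $t_1(\pi_j(g)), \ldots, t_h(\pi_j(g))$ and returns $\pi_j(g)$. By Lemma \ref{guess} this has probability at most $2/Q$, which proves the claim.

Finally, for fixed $\ell$ and $D$ the right side of \eqref{bits} tends to infinity with $h$. So no finite set $\mc R$ serves all of the sets $\mc S_h$, and $\mc C$ has no $D$-compression.
\end{proof}

\end{document}
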